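# Random kicks and semi-freezable chaos under quadratic Hebbian plasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chaotic network with Hebbian synapses can store its current state when plasticity is halted. In the spherical model of Fournier and Urbani, the linear Hebb rule produces a semi-freezable phase, where memory coexists with chaos, but no such phase was found for the quadratic rule. We ask what has become of it, and answer by giving the network a random kick at the halting time. The infinite size limit is taken first. For the quadratic rule and all parameter values, we prove that there is a critical kick amplitude. Above it the memory is erased, and below it the response to a random perturbation stays bounded. Semi-frozen chaos can therefore occur for at most one amplitude. If the unkicked network freezes on a non-marginal fixed point, it does occur: weaker kicks return to that point, and the critical kick ends in semi-frozen chaos with explicit order parameters. Nearby trajectories leave this state at exactly twice the growth rate of a random perturbation. The hypothesis holds for strong plasticity and long training, where we find the asymptotic value of the critical kick. For the linear rule, with long training and fast synapses, we exhibit instead a window in which no kick leads to forgetting or to freezing.

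## I. Introduction

A memory held by a recurrent network is useful only if it survives perturbations. In classical associative memories it is a fixed point, and its robustness is measured by a basin of attraction. In networks with random non-reciprocal interactions the background activity is chaotic [1], and a memory may also be a chaotic state that stays correlated with a stored pattern [2,3].

Clark and Abbott [4] showed that ongoing Hebbian plasticity produces both kinds of memory. When plasticity is halted, the network may forget its state, freeze close to it, or keep fluctuating around it. They called the last behavior semi-freezable chaos. Fournier and Urbani [5] recovered the three phases in a spherical model with a random quadratic force. They also introduced Hebbian forces of arbitrary degree $q$. For $q=2$ they found no evidence of the semi-freezable phase, and they left this observation unexplained.

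Here we ask where that phase has gone. We show that it is found at the boundary of the basin of the frozen memory. For $q=2$ and infinite size, a random kick at the halting time has a sharp threshold, and only the threshold trajectory can be semi-frozen. In particular, if the protocol of [5] ever produces semi-frozen chaos at $q=2$, an arbitrarily small kick erases that memory completely. Conversely, whenever that protocol freezes on a non-marginal fixed point, the threshold trajectory is semi-frozen. It is an edge state in the sense of [6]. The reason is that at $q=2$ the random and Hebbian forces have the same degree. A kick then changes the overlaps with the past only through a normalization and a change of clock.

The closest earlier work uses dynamical mean field theory (DMFT). The stationary chaotic solutions of this class of models and their Lyapunov exponents were computed in [7,8]. Formulas (4) and (5) below belong to that theory, and we do not claim them as new. A repelling chaotic branch appears in the stationary DMFT of a different network in [9], and the halting protocol with a periodic input is studied numerically in [10]. A stationary analysis lists the candidate states without deciding which one is reached. Rigorous long-time results for related non-reciprocal spherical models, at high temperature or with linear forces, are given in [11]. Our results concern noiseless trajectories, kicks of any size, and synapses that are correlated with the disorder through training.

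The paper is organized as follows. Sec. II defines the protocol and its infinite size limit, and Sec. III states the results. Sec. IV develops the long-time analysis for any $q$. Secs. V and VI treat $q=2$ and $q=1$. Sec. VII lists what remains open.

## II. The model and the kicked protocol

### A. Training, halting and kicking

We use the scalar product $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$ on $\mathbb R^N$ and its norm $|x|$. Given independent standard Gaussians $\mathsf G_i^{jl}$, put
$$(x\star y)_i=N^{-1}\sum_{j,l}\mathsf G_i^{jl}x_jy_l .$$
The chaotic force of the spherical model of [5] is $\sqrt\gamma\,x\star x$, with $\gamma=3g^2/2$. Its GOE couplings are $J_i=(\mathsf G_i+\mathsf G_i^T)/\sqrt2$.

Fix $g,k,p,t_h>0$ and an integer $q\ge1$. Let $e_\bullet,e_\circ,e_\diamond$ be independent uniform unit vectors. During training the state $a_t$, $0\le t\le t_h$, obeys
$$\dot a_t=-\mu a_t+\sqrt\gamma\,a_t\star a_t+\frac kp\int_0^te^{-(t-s)/p}\langle a_s,a_t\rangle^q a_s\,ds,\qquad a_0=e_\bullet. \tag{1}$$
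The multiplier $\mu(t)$ keeps the norm equal to one. At time $t_h$ we halt plasticity, apply a kick of variance $\theta\ge0$, and reset the clock:
$$\dot x=-\mu x+\sqrt\gamma\,x\star x+A(x),\qquad x(0)=\frac{a_{t_h}+\sqrt\theta\,e_\circ}{|a_{t_h}+\sqrt\theta\,e_\circ|}, \tag{2}$$
$$A(x)=\frac kp\int_0^{t_h}e^{-(t_h-s)/p}\langle a_s,x\rangle^q a_s\,ds .$$
We call this *the run $\theta$*. The protocol of [5] is the run $0$.

### B. The infinite size limit

Consider the finite planar binary trees whose leaves are marked $\bullet$, $\circ$ or $\diamond$. Write $|T|$ for the number of leaves of $T$, and $(S,T)$ for the tree with subtrees $S$ and $T$. Let $\mathcal H$ be the real Hilbert space with orthonormal basis $(e_T)$, and set $e_S\star e_T=e_{(S,T)}$. Then
$$\langle x\star y,x'\star y'\rangle=\langle x,x'\rangle\langle y,y'\rangle, \tag{3}$$
and (1) and (2) have unique global solutions on the unit sphere of $\mathcal H$.

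**Proposition 1.** *As $N\to\infty$, the scalar products among the vectors $a_s$ and $x(t)$ converge in probability to their values in $\mathcal H$, uniformly on bounded time intervals.*

*Proof.* We use Gaussian conditioning [12]. Define $e_T\in\mathbb R^N$ by the same recursion, and reveal these vectors in order of size. Suppose that those already revealed are asymptotically orthonormal. Then $e_S\otimes e_T$ is asymptotically orthogonal to the finitely many, asymptotically orthonormal, tensors on which $\mathsf G$ has been evaluated. On their orthogonal complement, $\mathsf G$ is conditionally a fresh Gaussian map. Hence $e_{(S,T)}$ is an independent standard Gaussian vector, up to an error of norm $o(1)$. By induction every finite family of the $e_T$ is asymptotically orthonormal.

The Euler iterates of (1) and (2) are finite combinations of the $e_T$, with coefficients that depend continuously on their Gram matrix. Their scalar products therefore converge. A net argument gives $|x\star y|\le M|x||y|$ for all $x,y$, with probability tending to one and an absolute constant $M$. On this event the Euler error tends to zero with the step, uniformly in $N$. ∎

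From now on we work in $\mathcal H$, and $M$ denotes a constant that may change from line to line. Let $\mathcal H_+$ be the cone of vectors with nonnegative coordinates. Every force term in (1) and (2) other than the multiplier preserves this cone, so the solutions stay in it. It follows that $0\le\mu\le\sqrt\gamma+k$ and $\langle a_s,e_\bullet\rangle>0$.

## III. Freezable and semi-freezable chaos after a kick

### A. Order parameters

We say that a run *settles* if the order parameter of [5],
$$q_r(s)=\lim_{t\to\infty}\langle a_s,x(t)\rangle,$$
exists for every $s\in[0,t_h]$. It *forgets* if $q_r\equiv0$, and it *freezes* if $x(t)$ converges in norm. It is *semi-frozen* if it settles but neither forgets nor freezes.

Let $\chi(t)$ be the norm of the linear response of $x(t)$ to a displacement of $x(0)$ along the independent random direction $e_\diamond$. By the Lyapunov exponent we mean the growth rate of $\chi$. The following auxiliary result shows that these definitions agree with the stationary description of the three phases.

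**Proposition 2.** *For any $q$, if a run settles, there is $q_{EA}\in[0,1]$ such that, uniformly in $\Delta\ge0$,*
$$\lim_{t\to\infty}\langle x(t+\Delta),x(t)\rangle=q_{EA}+(1-q_{EA})\,\mathrm{sech}^2\!\Big(\frac g2\sqrt{1-q_{EA}}\,\Delta\Big). \tag{4}$$
*The run forgets if and only if $q_{EA}=0$. It freezes if and only if $q_{EA}=1$, and then $\lim\mu\ge\sqrt3\,g$. If $q_{EA}<1$, then*
$$\mu(t)\to g\sqrt{1+2q_{EA}},\qquad \frac{\log\chi(t)}t\to\ell=\frac g2\Big(\sqrt{9+3q_{EA}}-2\sqrt{1+2q_{EA}}\Big)>0. \tag{5}$$

We call a fixed point with multiplier $\sqrt3\,g$ *marginal*.

### B. Quadratic plasticity

**Theorem 3.** *Let $q=2$, with $g,k,p,t_h>0$ arbitrary. There is $\theta_c\in[0,\infty)$ with the following properties.*

*(i) Every run $\theta>\theta_c$ forgets, and $\langle a_s,x(t)\rangle=e^{-gt+o(t)}$. Every run $\theta<\theta_c$ has bounded $\chi$ and does not forget. No run $\theta\neq\theta_c$ is semi-frozen.*

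*(ii) Suppose that at least one run settles without forgetting. Then (2) has a fixed point $x_*$, with multiplier $\mu_*\ge\sqrt3\,g$, to which every run $\theta<\theta_c$ converges. The run $\theta_c$ settles, with*
$$q_{EA}=\frac{g^2}{\mu_*^2-2g^2},\qquad q_r(s)=\sqrt{q_{EA}}\,\langle a_s,x_*\rangle. \tag{6}$$
*In particular it is semi-frozen unless $x_*$ is marginal.*

*(iii) Suppose in addition that $x_*$ is not marginal. Let $t_\delta(\theta)$ be the first time at which the values of $\langle a_{t_h},x(t)\rangle$ in the runs $\theta$ and $\theta_c$ differ by $\delta$. With $\ell$ given by (5) and (6),*
$$\lim_{\delta\to0}\ \limsup_{\theta\to\theta_c}\ \Big|\frac{2\ell\,t_\delta(\theta)}{\log(1/|\theta-\theta_c|)}-1\Big|=0 .$$

Thus a semi-frozen unkicked run has $\theta_c=0$, while an unkicked run that freezes on a non-marginal point has $\theta_c>0$. The second situation occurs for strong plasticity.

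To state this, define
$$F(z)=\sum_{n\ge0}f_nz^n,\qquad f_0=1,\qquad n^2f_n=\sum_{i+j=n-1}f_if_j,$$
and let $\rho$ be the radius of convergence of $F$. Induction gives $(n+1)6^{-n}\le f_n\le1$, so $1\le\rho\le6$. The number $f_n$ is the probability that two random binary search trees of size $n$ coincide, and $\rho=3.14085\ldots$ [13].

**Theorem 4.** *Let $q=2$ and*
$$\varepsilon=\frac{\sqrt\gamma}k+\Big(e^{-2t_h/p}+\frac{3p\gamma}{4k}\Big)^{1/2}.$$
*If $\varepsilon$ is below an absolute constant, the unkicked run freezes with $\mu_*=k(1+O(\varepsilon))>\sqrt3\,g$, so all of Theorem 3 applies. As $\varepsilon\to0$, the overlap of the critically kicked state with $a_{t_h}$ satisfies*
$$(1+\theta_c)^{-1/2}\sim\sqrt{\frac3{2\rho}}\;\frac gk\approx0.691\,\frac gk .$$

By (6), the edge state itself has overlap asymptotic to $g/k$. The basin therefore extends to initial overlaps about 31% below the value that one would read off the stationary solution.

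### C. Linear plasticity

Let $\Phi$ be the power series with $\Phi(0)=1$ that solves
$$z\Phi'+2(\Phi-1)=z\Phi^2. \tag{7}$$
Its coefficients are positive. In terms of Bessel functions, $\Phi(z)=4J_2(\zeta)/(\zeta J_1(\zeta))$ with $\zeta=\sqrt{8z}$. Let $z_*\approx0.859$ be the positive root of $z^2(2\Phi(z)-1)=3/2$ below the first pole, and put $\kappa=\sqrt3/\Phi(z_*)\approx1.143$.

**Theorem 5.** *Let $q=1$. If the linear map $A$ has norm larger than $g$, no run forgets, however large the kick. If $g<k<\kappa g$, then for every sufficiently large $t_h$ and every $p\le p_0(g,k,t_h)$, no run forgets and no run freezes. In this window every run that settles is semi-frozen.*

## IV. Asymptotic solution of the halted dynamics

### A. Long times as a blow-up

Put $y=\sqrt{1+\theta}\,e^{\int_0^t\mu}x$ and $\tau=\sqrt\gamma\int_0^tdt'/|y|$. Then
$$\frac{dy}{d\tau}=y\star y+\gamma^{-1/2}|y|^{2-q}A(y),\qquad y(0)=a_{t_h}+\sqrt\theta\,e_\circ. \tag{8}$$
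Let $\tau_\theta$ be the value of $\tau$ at $t=\infty$, and define
$$r=(\tau_\theta-\tau)|y|=\sqrt\gamma\int_t^\infty e^{-\int_t^{t'}\mu}\,dt'. \tag{9}$$
We claim that
$$\frac{\sqrt\gamma}{\sqrt\gamma+k}\le r\le\sqrt\rho. \tag{10}$$

The lower bound follows from $\mu\le\sqrt\gamma+k$. For the upper bound, fix $\tau_1<\tau_\theta$ and put $K_1=|y(\tau_1)|^2$. Coordinatewise, $y(\tau)\ge y(\tau_1)+\int_{\tau_1}^\tau y\star y$. By (3), the kernel $K(\tau,\tau')=\langle y(\tau),y(\tau')\rangle$ satisfies
$$K(\tau,\tau')\ge K_1+\int_{\tau_1}^\tau\!\int_{\tau_1}^{\tau'}K^2 .$$
Iteration gives $K(\tau,\tau)\ge K_1F\big(K_1(\tau-\tau_1)^2\big)$. The left side is finite for $\tau<\tau_\theta$, which proves (10). In particular, $\tau_\theta$ is finite and is the blow-up time of (8).

We now pass to self-similar variables, as is standard for blow-up in semilinear wave equations [14]. Set $u=-\log(1-\tau/\tau_\theta)$ and $X=(\tau_\theta-\tau)y=rx$. With a prime denoting $d/du$,
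$$X'=-X+X\star X+h,\qquad h=\gamma^{-1/2}r^2A(x),\qquad \frac{du}{dt}=\frac{\sqrt\gamma}r. \tag{11}$$

### B. Three inequalities for two-time kernels

Let $L=(\partial_u+1)(\partial_v+1)$. For a continuous $\Lambda\ge0$ on $[0,\infty)^2$, define
$$\mathcal R[\Lambda](u,v)=e^{-u-v}\sum_{n\ge0}\ \int_{\substack{0<u_1<\dots<u_n<u\\0<v_1<\dots<v_n<v}}\ \prod_{i=1}^n\Lambda(u_i,v_i)\,du_i\,dv_i .$$
This is the unique solution of $L\mathcal R=\Lambda\mathcal R$ that equals $e^{-u-v}$ on the axes. It increases with $\Lambda$. We call a kernel *Gram* if it is symmetric and positive semidefinite.

**Lemma 6.** *Let $D\ge0$ be a classical solution of $LD=\Lambda D$.*

*(a) If $e^{u+v}D$ is nondecreasing in each variable, then $D\ge D(0,0)\,\mathcal R[\Lambda]$.*

*(b) If $\Lambda$ is Gram, so is $\mathcal R[\Lambda]$. If $D$ is also Gram, then for every $\beta>1$*
$$D(u,u)\le\frac\beta{\beta-1}\,D(0,0)\,\mathcal R[\beta\Lambda](u,u).$$

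*(c) For $0<\alpha<1$ we have $\mathcal R[\Lambda_1^\alpha\Lambda_2^{1-\alpha}]\le\mathcal R[\Lambda_1]^\alpha\,\mathcal R[\Lambda_2]^{1-\alpha}$. For a constant $c\ge0$ we have $\mathcal R[c](u,u)\le e^{-2(1-\sqrt c)u}$.*

*Proof.* For (a), the function $\tilde D=e^{u+v}D$ satisfies $\tilde D\ge D(0,0)+\iint\Lambda\tilde D$, and we iterate. Part (c) follows from Hölder's inequality and from $\sum_n(cu^2)^n/n!^2\le e^{2\sqrt c\,u}$.

For (b) we use the description of $\mathcal R$ as a signature kernel [15], with a level-by-level bound in the spirit of Haagerup's inequality [16]. Write $\Lambda(u,v)=\langle\omega_u,\omega_v\rangle$ in an auxiliary Hilbert space, and put
$$\xi_n(u)=\int_{0<u_1<\dots<u_n<u}\omega_{u_n}\otimes\dots\otimes\omega_{u_1}.$$
Then $\mathcal R[\beta\Lambda](u,v)=e^{-u-v}\sum_n\beta^n\langle\xi_n(u),\xi_n(v)\rangle$ for every $\beta>0$, and this kernel is Gram.

Write also $D(u,v)=\langle\zeta_u,\zeta_v\rangle$, with $\zeta$ a $C^1$ curve. The equation for $D$ says that the families $\omega_u\otimes\zeta_u$ and $\zeta_u'+\zeta_u$ have the same Gram matrix. Hence $\zeta'+\zeta=S(\omega\otimes\zeta)$ for a linear contraction $S$. The Dyson series is
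$$\zeta_u=e^{-u}\sum_nS_n\big(\xi_n(u)\otimes\zeta_0\big),$$
where $S_0=1$ and $S_n=S(1\otimes S_{n-1})$ are contractions. Thus $|\zeta_u|\le e^{-u}|\zeta_0|\sum_n|\xi_n(u)|$. Cauchy–Schwarz with weights $\beta^n$ finishes the proof. ∎

### C. The dynamics under a convergent force

In this subsection $X$ is any bounded solution in $\mathcal H_+$ of $X'=-X+X\star X+h$. The force $h(u)\in\mathcal H_+$ is continuous and converges in norm to $h_*$. No rate of convergence is assumed.

For $0<\sigma\le1$, let $\langle x,y\rangle_\sigma=\sum_T\sigma^{|T|}x_Ty_T$. These scalar products also satisfy (3).

**Lemma 7.** *The solution $X(u)$ converges weakly to the unique solution of $X_*=X_*\star X_*+h_*$, and $V:=2|X_*|^2\le1$.*

*If $V<1$, there are $\delta_0,M>0$ such that the following holds for all $\sigma$, all $\delta\le\delta_0$ and every solution with the same force. If $|X(u_1)-X_*|_\sigma\le\delta$ and $|h-h_*|\le\delta$ on $[u_1,\infty)$, then $|X(u)-X_*|_\sigma$ stays below $M\delta$ for as long as the solution exists, and tends to zero if the solution is global. For $\sigma=1$ the solution is necessarily global.*

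*Proof.* We have $X'_{(S,T)}=-X_{(S,T)}+X_SX_T+h_{(S,T)}$, and the product term is absent for a leaf. By induction on size, each coordinate converges to a value determined by $h_*$. Boundedness then gives weak convergence of $X$ and of $X\star X$.

The function $n(\sigma)=|X_*|_\sigma^2$ is continuous and tends to zero with $\sigma$. Moreover,
$$n-n^2=\langle h_*,h_*+2X_*\star X_*\rangle_\sigma$$
is nondecreasing in $\sigma$. Hence $n$ cannot cross $1/2$, and $V\le1$.

The difference $Z=X-X_*$ obeys
$$Z'=-Z+\Gamma Z+Z\star Z+h-h_*,\qquad \Gamma Y=X_*\star Y+Y\star X_* .$$
By (3), $|\Gamma Y|_\sigma^2\le V|Y|_\sigma^2+2\langle X_*,Y\rangle_\sigma^2$. The vector $\Gamma^jY$ is supported on trees with more than $j$ leaves, so
$$|\Gamma^{j+1}Y|_\sigma^2\le\Big(V+2\sum_{|T|>j}X_{*,T}^2\Big)|\Gamma^jY|_\sigma^2 .$$
For $\sqrt V<c<1$ this gives $\|e^{u(\Gamma-1)}\|_\sigma\le Me^{-(1-c)u}$, uniformly in $\sigma$. Since $|Z\star Z|_\sigma=|Z|_\sigma^2$, variation of constants and Gronwall's inequality give the second assertion. ∎

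**Proposition 8.** *Let $Z=X-X_*$. Either $|Z(u)|\to0$, or $V<1$ and, uniformly in $z\ge0$,*
$$\langle Z(u+z),Z(u)\rangle\to Q(z):=\tfrac32(1-V)\,\mathrm{sech}^2\big(\tfrac12\sqrt{1-V}\,z\big).$$

*Proof. Step 1: limit kernels.* Take $u_j\to\infty$ and $\sigma_j\to1$. Since $X'$ is bounded, the kernels $\langle Z(u_j+u),Z(u_j+v)\rangle_{\sigma_j}$ converge locally uniformly along a subsequence. The limit $w$ is a Gram kernel on $\mathbb R^2$, bounded by $M_0=\sup|Z|^2$.

The corresponding kernels of $X$ converge to $V/2+w$, so Fatou's lemma gives $w\ge0$. Apply $L$ to these kernels and use (3). The terms containing $h$ tend to $|X_*|^2-|X_*|^4$, and we obtain $Lw=Vw+w^2$ in the sense of distributions. Since $w$ is bounded,
$$w(u,v)=\int_{-\infty}^u\int_{-\infty}^ve^{-(u-u')-(v-v')}\,(Vw+w^2)(u',v')\,du'dv'. \tag{12}$$
Hence $w$ is smooth with bounded derivatives. In the variables $\bar u=(u+v)/2$ and $z=u-v$, it solves
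$$\tfrac14\partial_{\bar u}^2w+\partial_{\bar u}w-\partial_z^2w+(1-V)w=w^2. \tag{13}$$

If $V=1$, we use the test function method of [17]. Multiply (13) by $\varphi^4$, where $\varphi$ is a fixed smooth cutoff evaluated at $(\bar u/R^2,z/R)$. Integration by parts and Cauchy–Schwarz give
$$I:=\iint w^2\varphi^4\le MR^{-2}\iint w\varphi^2\le MR^{-1/2}I^{1/2}.$$
Letting $R\to\infty$ shows that every limit kernel vanishes, so $|Z|\to0$.

We may therefore assume that $V<1$ and $|Z|\not\to0$. Lemma 7 then gives $|Z(u)|>\delta_0$ for all large $u$.

*Step 2: uniform decorrelation.* Fix $c\in(V,1)$. There are $\alpha\in(0,1)$ and $\beta>1$ such that
$$\beta(V+w)\le(V+2w)^\alpha c^{1-\alpha}\qquad\text{for }0\le w\le M_0. \tag{14}$$
Indeed, for $w\ge(c-V)/2$ the ratio $(V+2w)/(V+w)$ is bounded away from one, and it suffices to take $\alpha$ close to one. For smaller $w$, the ratio $c/(V+w)$ is bounded away from one.

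Fix $0<\delta<\delta_0$. For large $v$, choose $\sigma(v)$ so that
$$|Z(v)|^2-|Z(v)|^2_{\sigma(v)}=\delta^2 .$$
Weak convergence gives $|Z(v)|_\sigma\to0$ for each fixed $\sigma<1$, so $\sigma(v)\to1$.

Along any sequence $v_j\to\infty$, extract limit kernels $w_1$, with weights $\sigma(v_j)$, and $w_2$, with weight one. Their difference $D=w_2-w_1$ is nonnegative because $X\in\mathcal H_+$. It satisfies $D(0,0)=\delta^2$ and $LD=(V+w_1+w_2)D$. By (12), Lemma 6(a) applies and yields
$$\mathcal R[V+2w_1]\le M_0/\delta^2 .$$
Now apply Lemma 6(b) to $Lw_1=(V+w_1)w_1$, followed by (14) and Lemma 6(c):
$$w_1(u,u)\le\frac{\beta M_0}{\beta-1}\Big(\frac{M_0}{\delta^2}\Big)^\alpha e^{-2(1-\alpha)(1-\sqrt c)u},\qquad u\ge0.$$

This bound does not depend on the sequence. Hence there is $R=R(\delta)$ such that $|Z(v+R)|_{\sigma(v)}\le\delta$ for all large $v$. By Lemma 7, $|Z(u)|_{\sigma(v)}\le M\delta$ for every $u\ge v+R$. Split the scalar product according to the weights $\sigma(v)^{|T|}$ and $1-\sigma(v)^{|T|}$. Cauchy–Schwarz gives
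$$|\langle Z(u),Z(v)\rangle|\le(M+1)\sqrt{M_0}\,\delta\qquad\text{for large }v\text{ and all }u\ge v+R. \tag{15}$$

*Step 3: the profile.* Let $w$ be a limit kernel with weight one. Then $w(u,u)\ge\delta_0^2$. By (15), $W(z)=\sup_{\bar u}w$ tends to zero as $|z|\to\infty$. Hence (12) gives, for some $R$,
$$W\le\tfrac12e^{-|\cdot|}*\big(cW+M\mathbf 1_{[-R,R]}\big).$$
Iteration yields $W(z)\le Me^{-\sqrt{1-c}\,|z|}$. Differentiating (12) shows that the first derivatives of $w$ also decay exponentially. The energy
$$E(\bar u)=\int\Big[\tfrac18(\partial_{\bar u}w)^2+\tfrac12(\partial_zw)^2+\tfrac{1-V}2w^2-\tfrac13w^3\Big]dz$$
is therefore bounded, and $E'=-\int(\partial_{\bar u}w)^2dz$.

It follows that subsequential limits of the time translates of $w$, as $\bar u\to\pm\infty$, are stationary solutions of (13). They are even, decaying and nonzero, so they equal $Q$. Thus $E$ has the same limit at both ends. It is then constant, and $w=Q$. Together with (15), this proves uniform convergence. ∎

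### D. Growth of perturbations

For $V<1$, put $\Lambda_*(u,v)=V+2Q(u-v)$ and $\lambda=\sqrt{9-5V}-2>0$.

**Lemma 9.** *For every $\eta>0$ there is $\delta>0$ with the following property. Let $\Lambda$ be a continuous Gram kernel on $[0,U]^2$ with $0\le\Lambda\le M$, and suppose that $|\Lambda-\Lambda_*|\le\delta$ on $[u_0,U]^2$. Then*
$$\big|\log\mathcal R[\Lambda](U,U)-\lambda U\big|\le\eta U+O(1),$$
*where the last term depends only on $V,\eta,M,u_0$.*

*Proof.* The kernel
$$\psi=e^{\lambda(u+v)/2}\,\mathrm{sech}^3\big(\tfrac12\sqrt{1-V}(u-v)\big)$$
solves $L\psi=\Lambda_*\psi$, because $(1+\lambda/2)^2=V+\frac94(1-V)$. The same identity shows that $e^{u+v}\psi$ is nondecreasing in each variable. Both $\psi$ and $\Lambda_*$ are Gram, since sech is positive definite. Lemma 6(a,b) gives
$$\mathcal R[\Lambda_*](R,R)\le e^{\lambda R}\le\tfrac\beta{\beta-1}\mathcal R[\beta\Lambda_*](R,R).$$

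Take $\beta=2^{1-\alpha}$ and apply Lemma 6(c) to $\Lambda_*$ and $2\Lambda_*$. The ratio of the two outer terms is then at most $\frac\beta{\beta-1}e^{5(1-\alpha)R}$, because $0\le\Lambda_*\le3$. Choose $\alpha$ near one and then $R$ large, so that both terms lie strictly between $e^{(\lambda-\eta)R}$ and $e^{(\lambda+\eta)R}$. By continuity this remains true for potentials close to $\Lambda_*$ on $[0,R]^2$.

Cut $[0,U]$ into an initial piece of bounded length and windows of length $R$ lying beyond $u_0$. On each window, apply Lemma 6(a,b) to the translate of $\mathcal R[\Lambda]$, and multiply the estimates. ∎

### E. Proof of Proposition 2

We first show that the force $h$ in (11) converges. Since the run settles, $A(x(t))$ converges in norm. If $q_r\equiv0$, then $h\to0$ by (10).

Otherwise $q_r$, which is continuous and nonnegative, is positive on an interval. Hence $\langle A(x),e_\bullet\rangle$ has a positive limit. The coordinate $x_\bullet=\langle a_0,x\rangle$ converges and has a Lipschitz derivative, so
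$$\dot x_\bullet=-\mu x_\bullet+\langle A(x),e_\bullet\rangle\to0 .$$
Since $\mu$ is bounded, $x_\bullet$ and $\mu$ both have positive limits. By (9), $r$ converges, and $h\to h_*\ne0$.

Now apply Proposition 8. In both alternatives $r=|X|$ has a limit $r_\infty>0$. Since $\dot r=\mu r-\sqrt\gamma$ is Lipschitz, $\mu\to\mu_\infty=\sqrt\gamma/r_\infty$. Also $du/dt\to\mu_\infty$.

In the first alternative the run freezes, and $\mu_\infty^2=3g^2/V\ge3g^2$. In the second,
$$r_\infty^2=\tfrac32-V,\qquad q_{EA}=\frac{|X_*|^2}{r_\infty^2}=\frac V{3-2V}<1. \tag{16}$$
Substitution gives (4) and the first limit in (5). The run forgets exactly when $V=0$.

The linear response $\delta x$ is supported on trees with exactly one leaf $\diamond$. It is orthogonal to every $x(t)$ and $a_s$, and it changes neither $\mu$ nor $A(x)$ to first order. Hence $Y=r\,\delta x$ solves $Y'=-Y+X\star Y+Y\star X$. With $G(u,v)=\langle X(u),X(v)\rangle$, equation (3) gives
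$$\chi^2=\frac{r(0)^2}{r^2}\,\mathcal R[2G](u,u). \tag{17}$$
In the second alternative, Lemma 9 yields $\ell=\lambda\mu_\infty/2$, which is the value in (5). ∎

## V. The case $q=2$

### A. The exact effect of a kick

For $q=2$ the factor $|y|^{2-q}$ disappears from (8). Let $0\le\theta<\theta'$. Let $P$ multiply each coordinate by $(\theta/\theta')^{j/2}$, where $j$ is the number of leaves $\circ$ of the tree. The training trajectory contains no such leaf, so
$$P(y\star y)=Py\star Py,\qquad A(Py)=A(y)=PA(y).$$
By uniqueness for (8), the solutions for the two kicks satisfy
$$y_\theta=Py_{\theta'},\qquad\langle a_s,y_{\theta'}(\tau)\rangle=\langle a_s,y_0(\tau)\rangle\qquad(\tau<\tau_{\theta'}). \tag{18}$$
In particular $\tau_\theta$ is nonincreasing in $\theta$. Define
$$\theta_c=\sup\{\theta:\tau_\theta=\tau_0\}.$$
By (10),
$$(1+\theta_c)\,\tau_0^2\le\rho. \tag{19}$$
The supremum is attained. Indeed, by (18) and monotone convergence, the bound $|y_\theta|\le\sqrt\rho/(\tau_0-\tau)$ passes to $\theta_c$ and excludes blow-up before $\tau_0$.

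We now use the same clock for every kick. Put $u=-\log(1-\tau/\tau_0)$ and $X_\theta=(\tau_0-\tau)y_\theta$. All the $X_\theta$ solve the first equation of (11) with the *same* force $h=\gamma^{-1/2}A(X_0)$. They are global and bounded for $\theta\le\theta_c$, and they blow up at finite $u$ for $\theta>\theta_c$.

Let $G_\theta(u,v)=\langle X_\theta(u),X_\theta(v)\rangle$. The quantity $LG_\theta-G_\theta^2$ consists of scalar products with $h$, so by (18) it does not depend on $\theta$. The coordinate of $X_\theta$ along $e_\circ$ is $\tau_0\sqrt\theta\,e^{-u}$, which determines $G_{\theta'}-G_\theta$ on the axes. Wherever both runs exist, we obtain
$$G_{\theta'}-G_\theta=(\theta'-\theta)\,\tau_0^2\,\mathcal R[G_\theta+G_{\theta'}]. \tag{20}$$

### B. Proof of Theorem 3

*(i)* If $\theta>\theta_c$, then $\tau_\theta<\tau_0$. By (18),
$$\langle a_s,x(t)\rangle=\frac{\langle a_s,y_0(\tau)\rangle}{|y_\theta(\tau)|}.$$
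The numerator has a finite positive limit, while the denominator $\sqrt{1+\theta}\,e^{\int\mu}$ diverges. So the run forgets. Proposition 2 gives $\mu\to g$, hence the stated rate.

If $\theta<\theta_c$, then (10) and (20) give
$$\mathcal R[2G_\theta]\le\frac{\rho}{(\theta_c-\theta)\,\tau_0^2}.$$
By (17), $\chi$ is bounded. By (5), the run can neither forget nor be semi-frozen.

*(ii)* A run that settles without forgetting has $\theta\le\theta_c$. By Sec. IV E, the common force converges to some $h_*\ne0$. Lemma 7 and Proposition 8 then apply to every $\theta\le\theta_c$, with the same $X_*$. All these runs therefore settle. By (i), those with $\theta<\theta_c$ freeze at $x_*=X_*/|X_*|$.

Dominated convergence gives $h_*=\gamma^{-1/2}A(X_*)$. Hence $x_*$ is a fixed point of (2) with multiplier $\mu_*=\sqrt\gamma/|X_*|$, and $V=3g^2/\mu_*^2\le1$. If $V=1$, the run $\theta_c$ freezes, in agreement with (6).

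Suppose that $V<1$ and that $X_{\theta_c}\to X_*$ in norm. Fix a large time $u_1$. By continuous dependence, $|X_\theta(u_1)-X_*|<\delta_0$ for some $\theta>\theta_c$. Lemma 7 makes this solution global, a contradiction. So the second alternative of Proposition 8 holds, and (16) gives (6).

*(iii)* At equal values of $u$, the overlap with $a_{t_h}$ in the run $\theta$ is
$$\langle a_{t_h},X_0(u)\rangle/|X_\theta(u)| .$$
The numerator does not depend on $\theta$ and is bounded away from zero and infinity. By (i) and (ii), $t_\delta(\theta)$ is finite for small $\delta$ and $\theta\ne\theta_c$. Let $U$ be the corresponding value of $u$ in the run $\theta$. Continuous dependence gives $U\to\infty$ as $\theta\to\theta_c$.

Fix a time after which the critical overlap stays within $\delta/10$ of its limit. On bounded intervals the two runs and their clocks agree as $\theta\to\theta_c$. At later times, comparing them at equal $u$ instead of equal $t$ changes the difference of overlaps by at most $\delta/5$. Hence $D=G_\theta-G_{\theta_c}$ satisfies
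$$\sup_{u\le U}|D(u,u)|\le M\delta,\qquad|D(U,U)|\ge\delta/M,$$
with $M$ independent of $\delta$.

By (20) and Lemma 6(b), one of $\pm D$ is Gram, so $|D|\le M\delta$ on $[0,U]^2$. By Proposition 8, the potential $G_\theta+G_{\theta_c}$ is within $M\delta$ of $\Lambda_*$ on $[u_0,U]^2$, for some $u_0$ independent of $\theta$. Lemma 9 and (20) now give
$$\log\frac1{|\theta-\theta_c|}=(\lambda+o(1))\,U,\qquad t_\delta=\int_0^U\frac{|X_\theta|}{\sqrt\gamma}\,du=(1+o(1))\frac U{\mu_\infty}.$$
Here $\mu_\infty$ refers to the critical run, and the errors vanish as $\theta\to\theta_c$ and then $\delta\to0$. Since $\lambda\mu_\infty=2\ell$, the claim follows. ∎

### C. Strong plasticity: proof of Theorem 4

We use a Lyapunov function of the type introduced in [18]. During training, let
$$\mathcal A_t=\frac kp\int_0^te^{-(t-s)/p}a_s^{\otimes3}\,ds,\qquad\mathcal E=|\mathcal A_t-k\,a_t^{\otimes3}|^2 .$$
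Let $H$ be the component of the Hebbian force in (1) orthogonal to $a_t$. Since $|\dot a_t-H|\le\sqrt\gamma$,
$$\dot{\mathcal E}=-\frac2p\mathcal E-6k\langle H,\dot a_t\rangle\le-\frac2p\mathcal E-6k\big(|H|^2-\sqrt\gamma\,|H|\big)\le-\frac2p\mathcal E+\frac32k\gamma .$$
Thus $\mathcal E(t_h)\le k^2e^{-2t_h/p}+\frac34pk\gamma$. With $a=a_{t_h}$, the total halted force is therefore
$$k\big[\langle a,x\rangle^2a+B(x,x)\big],$$
where $B$ is bilinear with norm at most $\varepsilon$.

Divided by $k$, the vector field of (2) is an $O(\varepsilon)$ perturbation in $C^1$ of $\langle a,x\rangle^2a-\langle a,x\rangle^3x$. The latter vanishes at $a$, with derivative $-1-aa^T$. For small $\varepsilon$, a ball of radius $O(\varepsilon)$ around $a$ is thus invariant, and the flow contracts on it. The unkicked run freezes, with $\mu(t)=k(1+O(\varepsilon))$ at all times. By (9) and (11),
$$\tau_0=(1+O(\varepsilon))\,\frac{\sqrt\gamma}k,\qquad\sup_u|h(u)|=O(\varepsilon).$$

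Fix $\vartheta<\rho$ and take $\theta=\vartheta/\tau_0^2$, so that $X_\theta(0)=\sqrt\vartheta\,e_\circ+O(\varepsilon)$. For the unforced solution started at $\sqrt\vartheta\,e_\circ$, the integral inequality of Sec. IV A with $\tau_1=0$ is an equality. This solution is therefore global, with
$$|X(u)|^2=\vartheta e^{-2u}F\big(\vartheta(1-e^{-u})^2\big)\to0 .$$
By continuous dependence, $X_\theta$ enters the ball $|X|<1/2$ when $\varepsilon$ is small. That ball is invariant as soon as $|h|<1/4$. Hence $\theta\le\theta_c$.

Together with (19), this gives $(1+\theta_c)\tau_0^2\to\rho$, which is the stated asymptotic formula. ∎

## VI. The case $q=1$

We now prove Theorem 5.

### A. Forgetting is impossible

The operator $A$ is compact, positive semidefinite and preserves $\mathcal H_+$. It has a top eigenvector $v\in\mathcal H_+$. Since $v=Av/\|A\|$, we have $\langle v,e_\bullet\rangle>0$, and so $\langle v,x(0)\rangle>0$. Positivity gives
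$$\frac d{dt}\langle v,x\rangle\ge(\|A\|-\mu)\langle v,x\rangle .$$
A run that forgets has $\mu\to g$. If $\|A\|>g$, this would make $\langle v,x\rangle$ unbounded, which is impossible.

Let $a^0_s$ and $\mu^0$ denote the solution of (1) and its multiplier for $k=0$. The tangential Hebbian force in (1) is at most $kp(\sqrt\gamma+k)$. At fixed $t_h$, letting $p\to0$ therefore gives $a_s\to a_s^0$ uniformly and $A\to k\,aa^T$ in norm, where $a=a^0_{t_h}$. Thus $\|A\|>g$ when $k>g$ and $p$ is small.

### B. Freezing is impossible

Suppose that the assertion on freezing fails. Then there are frozen runs along a sequence with $t_h\to\infty$ and $\|A-k\,aa^T\|\to0$. By Proposition 2, their multipliers satisfy $\sqrt3\,g\le\mu_*\le\sqrt\gamma+k$. Their limits obey
$$X_*=X_*\star X_*+h_*,\qquad h_*=AX_*/\mu_*,\qquad|X_*|=\sqrt\gamma/\mu_* .$$

For $s\le0$ put $\phi(s)=\langle a^0_{t_h+s},X_*\rangle$. Then $h_*=ba+o(1)$, with $b=k\phi(0)/\mu_*$. The number $b$ stays away from zero, because $|h_*|\ge|X_*|(1-|X_*|)$. By (3),
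$$\dot\phi+\mu^0\phi=\sqrt\gamma\,\phi^2+\langle\dot a^0+\mu^0a^0,h_*\rangle .$$
The proof of Proposition 2 applies to $a^0$, with $h\equiv0$ and $q_{EA}=0$. Passing to a subsequence, we obtain limits $b>0$, $\mu_*$ and $\phi$ such that
$$(\partial_s+g)(\phi-bC_0)=\sqrt\gamma\,\phi^2\quad\text{on }(-\infty,0],\qquad C_0(s)=\mathrm{sech}^2(gs/2). \tag{21}$$

We have $0\le\sqrt\gamma\,\phi\le\frac{\sqrt3}2g$. The integral form of (21) then shows that $\phi\to0$ at $-\infty$. There is at most one solution with this property. Indeed, the difference $d$ of two such solutions obeys $\dot d=(-g+o(1))d$ as $s\to-\infty$, and is unbounded unless it vanishes. Substitution in (21), using (7), identifies the solution as
$$\phi(s)=b\,C_0(s)\,\Phi\Big(\frac{2z}{1+e^{-gs}}\Big),\qquad z=\sqrt6\,b .$$
Since $\phi$ is bounded, $z$ lies below the first pole of $\Phi$. Moreover $\mu_*/k=\phi(0)/b=\Phi(z)$.

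Finally, $|X_*-h_*|^2=|X_*|^4$ gives
$$2\langle h_*,X_*\rangle-|h_*|^2=|X_*|^2-|X_*|^4\le\tfrac14 .$$
In the limit this reads $z^2(2\Phi(z)-1)\le3/2$, so $z\le z_*$. Therefore $k=\mu_*/\Phi(z)\ge\kappa g$, contrary to the hypothesis. ∎

## VII. Conclusion and perspectives

For quadratic plasticity and infinite size, semi-frozen chaos can occur only at the critical kick, and any stronger kick erases the memory. Whenever the unkicked network freezes on a non-marginal fixed point, the semi-frozen state exists and separates retrieval from forgetting. Its order parameters and its escape rate are fixed by that point. Several questions remain.

1. *Existence of $q_r$.* We have not proved that every run settles. Theorems 3(i) and 4 do not assume it, but Theorem 3(ii) needs one run that does. For $q=1$, Theorem 5 does not exclude overlaps that oscillate forever.

2. *The unkicked phase diagram.* We have shown that a semi-frozen point of the $q=2$ diagram of [5] is destroyed by every kick. We have not shown that the set of such points has empty interior.

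3. *Finite size.* Our statements take $N\to\infty$ first. Theorem 3(iii) suggests that fluctuations limit the lifetime of the edge state at $\theta=\theta_c$ to a time of order $\log N$. Proving this requires a quantitative version of Proposition 1.

4. *Other degrees.* Identity (18) relies on the two forces having the same degree. It is natural to conjecture that, for a random force of degree $d$, a semi-freezable phase that survives kicks requires $q<d$.

## References

[1] H. Sompolinsky, A. Crisanti and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] F. Mastrogiuseppe and S. Ostojic, Neuron **99**, 609 (2018).

[3] U. Pereira-Obilinovic, J. Aljadeff and N. Brunel, Phys. Rev. X **13**, 011009 (2023).

[4] D. G. Clark and L. F. Abbott, Phys. Rev. X **14**, 021001 (2024).

[5] S. J. Fournier and P. Urbani, *Statistical physics of learning in high-dimensional chaotic systems*, J. Stat. Mech. (2023) 113301.

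[6] J. D. Skufca, J. A. Yorke and B. Eckhardt, Phys. Rev. Lett. **96**, 174101 (2006).

[7] S. J. Fournier, A. Pacco, V. Ros and P. Urbani, arXiv:2503.20908.

[8] S. J. Fournier and P. Urbani, J. Stat. Mech. (2026) 043302, arXiv:2511.09679.

[9] D. Pazó, *Discontinuous transition to chaos in a canonical random neural network*, arXiv:2405.14607.

[10] S. J. Fournier, L. V. Spallanzani and P. Urbani, arXiv:2607.24478.

[11] A. Auffinger and R. Biswas, arXiv:2610.38230.

[12] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[13] H.-H. Chern, M.-I. Fernández-Camacho, H.-K. Hwang and C. Martínez, Random Struct. Algorithms **44**, 67 (2014), arXiv:1002.3859.

[14] F. Merle and H. Zaag, J. Funct. Anal. **253**, 43 (2007).

[15] C. Salvi, T. Cass, J. Foster, T. Lyons and W. Yang, SIAM J. Math. Data Sci. **3**, 873 (2021).

[16] U. Haagerup, Invent. Math. **50**, 279 (1979).

[17] Q. S. Zhang, C. R. Acad. Sci. Paris Sér. I **333**, 109 (2001).

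[18] D. W. Dong and J. J. Hopfield, Network **3**, 267 (1992).
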